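# A Modified Partial First-Order Affine-Scaling Method That Needs Neither Nondegeneracy Nor Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial first-order affine-scaling method of Gu and Yuan minimizes a smooth function over a polyhedron in $\mathbb R^m$, using at each iteration the $M$ constraints of smallest slack. We regularize its linear system and change the rule that selects the constraints. Suppose that the starting point is strictly feasible, its level set is bounded, and the scaling exponent satisfies $\gamma\ge\frac12$. We prove that all cluster points of the modified method are stationary for every $C^1$ objective. The iterates converge if the objective is also semialgebraic or analytic, and they converge linearly if it is quadratic. No convexity, nondegeneracy or strict complementarity is assumed. On nondegenerate problems with $M\ge m$, two linear systems per iteration suffice. In general a finite exchange procedure may be called, for which we have only an exponential worst-case bound. We also show that for $\gamma=1$ the original method can have only nonstationary cluster points.

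**Keywords** Linear inequality constraints, affine scaling, working set, linear convergence

**MR(2020) Subject Classification** 65K05, 90C30, 90C51

## 1 Introduction

We study affine-scaling (AS) methods for the problem

$$\min_{x\in\mathbb R^m} f(x),\qquad \text{s.t. } A^Tx\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has columns $A_j$, $b\in\mathbb R^n$, and $f\in C^1(\mathbb R^m)$. These methods go back to Dikin [9]. They keep the slack $s=b-A^Tx$ positive and use it to rescale the gradient.

Tseng, Bomze and Schachinger [19] analyzed a family of first-order AS methods with an exponent $\gamma$, and obtained sublinear rates for quadratic $f$. Bomze et al. [4] treated more general barrier metrics. They proved stationarity of cluster points under convexity, strict complementarity or an isolation condition, and their rate for quadratic $f$ is also sublinear.

To save work when $n\gg m$, Gu and Yuan [10] proposed the partial direction

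$$d=-\Big[\sum_{j\in I}s_j^{-2\gamma}A_jA_j^T\Big]^{-1}\nabla f(x), \tag{1.2}$$

where the working set $I$ indexes the $M\ge m$ smallest slacks. Earlier partial schemes appear in [8, 17]. The analysis in [10] assumes $\gamma\ge\frac12$, a bounded level set, linear independence of the active constraints, and rank $m$ for every working set. Stationarity of cluster points is stated there under strict complementarity, or for convex or concave $f$. For quadratic $f$, the objective values converge at the rate $O(t^{-1/\max\{\gamma,2\gamma-1\}})$, and if $\gamma<1$ the iterates converge at the rate $O(t^{-(1-\gamma)/(2\gamma)})$.

Related first-order interior methods have similar restrictions. Hager and Zhang [11] proved a linear rate at nondegenerate minimizers satisfying the second-order sufficient condition, and a sublinear rate for general quadratic $f$. Chen and So [6] proved convergence of the entropic Bregman gradient method for subanalytic objectives. They derive a linear rate from the Łojasiewicz exponent $\frac12$ under strict complementarity. Chen, Fan and So [5] extended the convergence result to kernels with closed domain, which corresponds to $\gamma<1$. On general quadratic programs, linear rates are known for gradient projection [14] and for the objective values of Dikin's second-order method [18].

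In this paper we use the direction

$$d=-\Big[D+\sum_{j\in I}s_j^{-2\gamma}A_jA_j^T\Big]^{-1}\nabla f(x), \tag{1.3}$$

where $D$ is positive definite, for instance the identity. Regularization of this kind is used in [4, 21]. On a polytope, (1.2) itself takes the form (1.3) if $m$ distant redundant bounds $x_i\le R$ are kept permanently in the sum.

The essential change is in the choice of $I$. A constraint with small slack in $I$ almost prevents that slack from changing, even when changing it is the best way to decrease $f$. We therefore leave out some of the nearest constraints. We show that $I$ can always be chosen so that the decrease predicted along (1.3) is at least a fixed fraction of that of a projected gradient step.

For $\gamma\ge\frac12$ and a strictly feasible starting point with bounded level set, this gives the following results for the modified method on an arbitrary polyhedron.

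1. For every $f\in C^1$, all cluster points are stationary (Theorem 3.6).
2. If $f$ is also semialgebraic or analytic, the whole sequence converges (Theorem 3.8).
3. If $f$ is convex with locally Lipschitz gradient, the objective error is $O(1/t)$ (Theorem 4.2).
4. If $f$ is quadratic, possibly indefinite, the objective values converge Q-linearly and the iterates converge R-linearly to a stationary point (Theorem 4.3).

These results do not concern the unmodified method. For $\gamma=1$ some modification is necessary: Example 5.1 satisfies all hypotheses of [10, Theorem 3.9], yet none of its cluster points is stationary. Our proofs use no result of [10].

Several ingredients are classical. Releasing a constraint according to its multiplier is due to Rosen [16], and Coleman and Li [7] used multiplier signs in an AS method. Adding blocking constraints is the build-up idea of Dantzig and Ye [8]. Our multiplier update is that of Lawson and Hanson [12]. The new part is the selection rule together with its uniform estimate at degenerate points. Once that estimate is available, the convergence arguments follow known patterns [1, 2, 14].

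Section 2 describes the algorithm. Global convergence is proved in Section 3 and the rates in Section 4. Section 5 contains examples, and Section 6 concludes.

**Preliminaries** We write $g=\nabla f(x)$, $s=b-A^Tx$, $\Lambda=\{x\mid s\ge0\}$ and $\Lambda^0=\{x\in\Lambda\mid f(x)\le f(x^0)\}$. A superscript $t$ refers to the $t$-th iterate, and norms are Euclidean. The matrix $A_I$ has columns $A_j$, $j\in I$, and $L_I$ is their span. The set $I$ is *independent* if these columns are linearly independent. A point $x\in\Lambda$ is *stationary* if $g+A\lambda=0$ and $s^T\lambda=0$ for some $\lambda\ge0$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, on $\Lambda^0$ and on the parameters of the algorithm, but not on the current point.

## 2 The Modified Partial First-order Affine-scaling Method

The following assumption is in force throughout Sections 2–4.

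**Assumption 2.1** $\gamma\ge\frac12$, $s^0>0$, and $\Lambda^0$ is bounded.

Thus $g$ and $s$ are bounded on $\Lambda^0$, and $s_j^{2\gamma}\le Cs_j$ there.

Fix $\mu\ge1$. Consider $x\in\Lambda^0$ with $s>0$ and $g\neq0$, and a symmetric matrix $D$ with eigenvalues in $[1/\mu,\mu]$. For any index set $I$, define

$$H_I=D+\sum_{j\in I}s_j^{-2\gamma}A_jA_j^T,\qquad d(I)=-H_I^{-1}g,\qquad q(I)=-g^Td(I).$$

The multiplier estimate $\lambda(I)\in\mathbb R^n$ has entries $s_j^{-2\gamma}A_j^Td(I)$ for $j\in I$ and zero elsewhere. Then

$$Dd(I)+g+A\lambda(I)=0,\qquad A_j^Td(I)=s_j^{2\gamma}\lambda_j(I)\quad(j\in I). \tag{2.1}$$

Since $H_I\succeq D$, we also have

$$0<\|d(I)\|^2\le\mu q(I)\le\mu^2\|g\|^2. \tag{2.2}$$

The largest feasible stepsize and the *predicted decrease* are

$$\bar\alpha(I)=\min\Big\{\frac{s_j}{A_j^Td(I)}\ \Big|\ 1\le j\le n,\ A_j^Td(I)>0\Big\},\qquad \delta(I)=\min\{1,\bar\alpha(I)\}\,q(I),$$

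where $\min\emptyset=\infty$.

We first try two working sets. Let $N$ index the $M$ smallest slacks, and put

$$\pi_j=\lambda_j(N)\min\{\lambda_j(N),s_j\}\ge0\quad(j\in N),\qquad U=q(N)+\max_{j\in N}\pi_j. \tag{2.3}$$

Let $N'$ be obtained from $N$ by deleting one index with the largest $\pi_j$. If both $\delta(N)$ and $\delta(N')$ are small compared with $U$, we build a working set from scratch.

For this purpose, call a set $P$ *positive* if it is independent and $\lambda_j(P)>0$ for all $j\in P$. The empty set is positive. The next lemma is the update of Lawson and Hanson [12] in our setting.

**Lemma 2.2** *Let $P$ be positive, $A_k\notin L_P$ and $A_k^Td(P)>0$. Start from $T=P\cup\{k\}$ and $z=\lambda(P)$. While $\lambda(T)\not\ge0$, replace $z$ by the last nonnegative point on the segment from $z$ to $\lambda(T)$, and delete from $T$ an index $j$ with $z_j=0>\lambda_j(T)$. This loop terminates. The final set $P^+=\{j\mid\lambda_j(T)>0\}$ is positive, and $q(P^+)<q(P)$.*

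*Proof* Consider the strictly convex function

$$\phi(z)=(g+Az)^TD^{-1}(g+Az)+\sum_js_j^{2\gamma}z_j^2 .$$

By (2.1), $\partial_j\phi(\lambda(I))$ equals $0$ for $j\in I$ and $-2A_j^Td(I)$ for $j\notin I$. Hence $\lambda(I)$ minimizes $\phi$ among vectors supported in $I$. Moreover, $\phi(\lambda(I))=d(I)^TH_Id(I)=q(I)$.

Since $\partial_k\phi(\lambda(P))<0$, the initial $T$ satisfies $\phi(\lambda(T))<\phi(\lambda(P))$. Convexity then gives $-2A_k^Td(P)\lambda_k(T)<0$, so $\lambda_k(T)>0$. Therefore the first move of $z$, if there is one, has positive length and strictly decreases $\phi$. Later moves do not increase $\phi$, because $z$ remains supported in $T$.

The loop terminates since $T$ shrinks and $\lambda(\emptyset)=0$. At the end $\lambda(P^+)=\lambda(T)$, and $P^+$ is a subset of the independent set $P\cup\{k\}$. The assertions follow. □

The exchange procedure keeps $x$ and $D$ fixed and maintains two sets. The positive set $P$ prevents cycling. The working set $I$ deals with blocking constraints to which Lemma 2.2 does not apply.

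**Procedure 2.3** *Exchange.*

**E0** Set $P=I=\emptyset$.

**E1** Record $I$. If $\bar\alpha(I)\ge1$, go to E5. Otherwise let $k$ attain the minimum defining $\bar\alpha(I)$.

**E2** If $A_k\notin L_P$ and $A_k^Td(P)>0$, replace $P$ by the set $P^+$ of Lemma 2.2, set $I:=P$, and go to E1.

**E3** If $A_k\notin L_I$, set $I:=I\cup\{k\}$ and go to E1.

**E4** Write $A_k=\sum_{j\in I}u_jA_j$, and let $l$ have the largest slack among the indices with $u_j\neq0$. If $s_l>s_k$, set $I:=(I\setminus\{l\})\cup\{k\}$ and go to E1.

**E5** Among the recorded sets with at most $m-1$ elements, return one with the largest $\delta$.

**Algorithm 2.4** *Modified partial first-order affine-scaling method.*

**Step 0** Choose $x^0$, $1\le M\le n$, $\eta\ge0$, $\mu\ge1$ and $\beta,\sigma_1,\sigma_2\in(0,1)$. Set $t=0$.

**Step 1** If $g^t=0$, stop. Choose a symmetric $D^t$ with eigenvalues in $[1/\mu,\mu]$. At $x^t$, let $I^t$ be whichever of $N$ and $N'$ has the larger $\delta$.

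**Step 2** If $\delta(I^t)<\eta U$, replace $I^t$ by the output of Procedure 2.3.

**Step 3** Set $d^t=d(I^t)$ and $q^t=q(I^t)$. Choose any finite $\alpha_0^t$ with

$$\sigma_2\min\{1,\bar\alpha(I^t)\}\le\alpha_0^t\le\sigma_2\bar\alpha(I^t). \tag{2.4}$$

**Step 4** Let $\alpha^t$ be the largest $\alpha\in\{\alpha_0^t\beta^i\}_{i\ge0}$ such that

$$f(x^t+\alpha d^t)\le f(x^t)-\sigma_1\alpha q^t. \tag{2.5}$$

**Step 5** Set $x^{t+1}=x^t+\alpha^td^t$, increase $t$ by one, and go to Step 1.

Condition (2.4) allows bounded trial steps, and it also allows the long trial step $\sigma_2\bar\alpha$ of [10] whenever that step is finite.

**Lemma 2.5** *Procedure 2.3 makes at most $\big(\sum_{i=0}^m\binom ni\big)^2$ passes through E1. In each pass, $P$ is positive, $I$ is independent and $L_P\subseteq L_I$. Algorithm 2.4 is well defined, $|I^t|\le\max\{M,m-1\}$, $s^t>0$, and $f(x^t)$ is strictly decreasing.*

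*Proof* Steps E2–E4 preserve the three properties of $P$ and $I$. Step E2 strictly decreases $q(P)$. While $P$ is fixed, E3 increases $|I|$, and an exchange in E4 preserves $|I|$ and strictly decreases $\sum_{j\in I}s_j$. So no pair $(P,I)$ occurs twice, which gives the bound.

Since $q^t>0$, the backtracking terminates and strictly decreases $f$. Finally, (2.4) gives $s^{t+1}\ge(1-\sigma_2)s^t$. □

Step 1 solves two linear systems and costs $O(mn+m^2M+m^3)$ operations. For $M\ge m$, this is the order of one iteration of [10]. A pass of Procedure 2.3 costs $O(mn+m^3)$ on average, since each deletion in Lemma 2.2 is matched by an earlier insertion.

If the algorithm stops, its last point is stationary. From now on we assume that it generates an infinite sequence.

## 3 Global Convergence

The main results of this section are Theorems 3.6 and 3.8. They hold under either of two conditions, the first of which is only a choice of parameter.

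**Assumption 3.1** At least one of the following holds:

(a) $\eta>0$;

(b) $M\ge m$, and $\{j\mid s_j=0\}$ is independent at every point of $\Lambda^0$.

For $x\in\Lambda$, we measure stationarity by

$$\Pi(x)=\max\Big\{-g^Tp-\tfrac12\|p\|^2\ \Big|\ A^Tp\le s\Big\}.$$

The algorithm never computes $\Pi$. If $p=p(x)$ is the maximizer, then $x+p$ is the projection of $x-g$ onto $\Lambda$. Hence $p$ and $\Pi$ are continuous, and $\|p\|\le\|g\|$.

There is a multiplier $\nu\ge0$ with $p+g+A\nu=0$ and $\nu^T(s-A^Tp)=0$. By Carathéodory's theorem we may take its support to be independent, so $\|\nu\|\le C$ on $\Lambda^0$. These relations give

$$-g^Tp=\|p\|^2+s^T\nu,\qquad \Pi(x)=\tfrac12\|p\|^2+s^T\nu. \tag{3.1}$$

Together with weak duality, they yield

$$\Pi(x)=\min_{\lambda\ge0}\Big\{\tfrac12\|g+A\lambda\|^2+s^T\lambda\Big\}. \tag{3.2}$$

In particular, $\Pi(x)=0$ exactly when $x$ is stationary.

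In Lemmas 3.2–3.5, $x$ and $D$ are as in Section 2, so $\Pi(x)>0$. The constants depend on $D$ only through $\mu$.

**Lemma 3.2** $\Pi(x)\le CU$.

*Proof* Let $\lambda=\lambda(N)$. Put $\hat\lambda_j=\lambda_j$ if $\lambda_j\ge s_j$, and $\hat\lambda_j=0$ otherwise. Then $\hat\lambda\ge0$, and both vectors vanish outside $N$. For $j\in N$ we have $s_j\hat\lambda_j\le\pi_j$ and $(\lambda_j-\hat\lambda_j)^2\le\pi_j$. By (2.1),

$$g+A\hat\lambda=-Dd(N)-A(\lambda-\hat\lambda).$$

Insert $\hat\lambda$ in (3.2) and use (2.2). □

The next lemma shows that, on a nondegenerate problem, it is enough to leave out one constraint.

**Lemma 3.3** *Under Assumption 3.1(b), there is $\eta_0>0$, independent of $x$, $D$ and $\eta$, such that*

$$\max\{\delta(N),\delta(N')\}\ge\eta_0U.$$

*In particular, Procedure 2.3 is never called if $0\le\eta\le\eta_0$.*

*Proof* For each dependent set $T$, the function $\max_{i\in T}s_i$ is positive on the compact set $\Lambda^0$. So there is $\epsilon_0>0$ such that $J=\{i\mid s_i<\epsilon_0\}$ is independent at every point of $\Lambda^0$. Since $|J|\le m\le M$, we have $J\subseteq N$.

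Let $I\in\{N,N'\}$. The entries $\lambda_i(I)$ with $i\notin J$ are bounded, by their definition and (2.2). The remaining entries are then bounded, by (2.1) and the independence of $J$. Consequently,

$$A_i^Td(I)\le Cs_i\qquad\text{if } i\in I\text{ or }i\notin J. \tag{3.3}$$

For $I=N$ this covers every index, so $\delta(N)\ge c\,q(N)$.

Write $N'=N\setminus\{j\}$, $\lambda_j=\lambda_j(N)$ and $\omega=s_j^{2\gamma}+A_j^TH_{N'}^{-1}A_j$. From $H_{N'}d(N)+\lambda_jA_j=-g$ we get $d(N')=d(N)+\lambda_jH_{N'}^{-1}A_j$. Hence

$$A_j^Td(N')=\omega\lambda_j,\qquad q(N')=q(N)+\omega\lambda_j^2. \tag{3.4}$$

We claim that $\omega\ge c$. This is clear if $j\notin J$. If $j\in J$, choose $z$ with $\|z\|\le C$, $A_j^Tz=1$ and $A_i^Tz=0$ for $i\in J\setminus\{j\}$. Then $z^TH_{N'}z\le C$, and the Cauchy–Schwarz inequality gives

$$1\le(A_j^TH_{N'}^{-1}A_j)(z^TH_{N'}z)\le C\omega .$$

For $I=N'$, (3.3) covers every index other than $j$. If $\lambda_j\le0$, then (3.4) gives $\delta(N')\ge c\lambda_j^2=c\pi_j$. If $\lambda_j>0$, it gives

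$$\delta(N')\ge\min\Big\{c,\frac{s_j}{\omega\lambda_j}\Big\}\,\omega\lambda_j^2\ge c\min\{\lambda_j^2,s_j\lambda_j\}=c\pi_j .$$

Since $U=q(N)+\pi_j$, the lemma follows. □

For the degenerate case, we extract from $p$ a descent direction that approaches no constraint of very small slack. We use the conformal decomposition of Rockafellar [15], in the spirit of Tseng and Yun [20].

**Lemma 3.4** *There is $c_0>0$, depending only on $A$, with the following property. For each $x$ there are a unit vector $e$ and a number $\tau>0$ such that, with $\rho=-g^Te$,*

$$\rho\tau\ge\frac{\Pi(x)}m,\qquad \tau\le m\rho,\qquad A_j^Te\le0\ \text{ whenever } s_j<c_0\tau .$$

*Proof* Let $a$ range over the columns of $A$ and the coordinate vectors of $\mathbb R^m$. Define a cone $K$ by requiring $a^Tz\ge0$ if $a^Tp>0$, and $a^Tz\le0$ otherwise. This polyhedral cone is pointed and contains $p\ne0$. Hence $p=\sum_{i=1}^r\tau_ie_i$, where $r\le m$, $\tau_i>0$, and the $e_i$ are unit generators of extreme rays of $K$.

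For each $a$, no two of the numbers $a^Te_i$ have opposite signs, so $\tau_i|a^Te_i|\le|a^Tp|$. The coordinate vectors give $\tau_i\le\|p\|$. If $A_j^Te_i>0$, then $\tau_iA_j^Te_i\le A_j^Tp\le s_j$.

Only finitely many cones $K$ can occur. Thus all positive numbers of the form $A_j^Te_i$ have a common lower bound $c_0>0$, and $A_j^Te_i>0$ implies $s_j\ge c_0\tau_i$.

Let $(\tau,e)$ be a pair $(\tau_i,e_i)$ maximizing $-\tau_ig^Te_i$. By (3.1),

$$m\rho\tau\ge-g^Tp\ge\max\{\Pi(x),\|p\|^2\}\ge\max\{\Pi(x),\tau^2\}.\qquad\square$$

**Lemma 3.5** *The set returned by Procedure 2.3 satisfies $\delta\ge c\,\Pi(x)$. No nondegeneracy or rank condition is required.*

*Proof* We begin with two estimates for an independent set $I$. There are finitely many such sets, so $\|u\|\le C\|A_Iu\|$ with a uniform constant. By (2.1) and (2.2), $\lambda(I)$ is bounded, and therefore

$$|A_j^Td(I)|\le Cs_j\qquad(j\in I). \tag{3.5}$$

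Next, if $Dz=A_Iu$, then $\|z\|^2/\mu\le u^TA_I^Tz\le C\|z\|\,\|A_I^Tz\|$. Thus

$$\|z\|\le C\|A_I^Tz\|\qquad\text{whenever } Dz\in L_I. \tag{3.6}$$

Take $e,\tau,\rho$ from Lemma 3.4. Set $\epsilon=c_1\tau$ and $Z=\{j\mid s_j<\epsilon\}$, where $c_1\in(0,c_0]$ will be fixed below. Call *critical* the first pass in which either the procedure reaches E5 or the index $k$ lies outside $Z$. All indices inserted in earlier passes belong to $Z$. Hence $P,I\subseteq Z$ at the start of every pass up to and including the critical one. We show that the set recorded in the critical pass has the required decrease.

*The direction $d(P)$ is long.* Since $\lambda(P)\ge0$ and $A_j^Te\le0$ for $j\in Z$, (2.1) gives

$$e^TDd(P)=\rho-\sum_{j\in P}\lambda_j(P)A_j^Te\ge\rho .$$

Hence

$$\|d(P)\|\ge\rho/\mu. \tag{3.7}$$

*The direction $d(I)$ is close to $d(P)$.* Let $I_1,I_2\subseteq Z$ be independent, with $L_{I_1}\subseteq L_{I_2}$. By (2.1), $D(d(I_2)-d(I_1))\in L_{I_2}$. So (3.5) and (3.6) give

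$$\|d(I_2)-d(I_1)\|\le C\big(\epsilon+\|A_{I_2}^Td(I_1)\|\big). \tag{3.8}$$

Put $\Gamma=\|d(I)-d(P)\|$. It is zero after E0 and after each update in E2. We follow it from the last such moment before the critical pass.

Suppose that a run of consecutive exchanges in E4 leads from $I_1$ to $I_2$. Then $L_{I_1}=L_{I_2}$, so the columns of $A_{I_2}$ are combinations of those of $A_{I_1}$ with bounded coefficients. By (3.5) and (3.8), the whole run increases $\Gamma$ by at most $C\epsilon$.

Suppose that E3 leads from $I_1$ to $I_2=I_1\cup\{k\}$. Then $A_k\notin L_P$. Since the test in E2 failed, $A_k^Td(P)\le0$. Therefore

$$0<A_k^Td(I_1)\le A_k^T\big(d(I_1)-d(P)\big)\le C\Gamma .$$

By (3.5) and (3.8), the new value of $\Gamma$ is at most $C(\Gamma+\epsilon)$.

While $P$ is fixed, there are at most $m$ insertions in E3 and at most $m+1$ maximal runs of exchanges. So in the critical pass

$$\|d(I)-d(P)\|\le C_1\epsilon, \tag{3.9}$$

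where $C_1$ does not depend on $c_1$. If $|I|=m$, then $L_I=\mathbb R^m$, and (3.5) and (3.6) also give $\|d(I)\|\le C_1\epsilon$, after enlarging $C_1$.

Now fix $c_1=\min\{c_0,1/(3m\mu C_1)\}$. Since $\tau\le m\rho$, we have $C_1\epsilon\le\rho/(3\mu)$. By (3.7) and (3.9), the set recorded in the critical pass satisfies

$$\|d(I)\|\ge\frac{2\rho}{3\mu}.$$

In particular $|I|\le m-1$, so this set is eligible in E5.

*The step along $d(I)$ is long enough.* Suppose first that $\bar\alpha(I)<1$ and $k\notin Z$. Then by (2.2),

$$\delta(I)=\frac{s_k\,q(I)}{A_k^Td(I)}\ge\frac{\epsilon\,\|d(I)\|}{\mu\|A_k\|}\ge c\rho\tau .$$

Otherwise the procedure reaches E5 in the critical pass. Then either $\bar\alpha(I)\ge1$, or $A_k$ is a combination of columns $A_j$, $j\in I$, with $s_j\le s_k$. In the latter case (3.5) gives $A_k^Td(I)\le Cs_k$. In both cases $\bar\alpha(I)\ge c$, so

$$\delta(I)\ge c\rho^2\ge c\rho\tau/m .$$

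Since $\rho\tau\ge\Pi(x)/m$, the proof is complete. □

**Theorem 3.6** *Under Assumptions 2.1 and 3.1, for every $f\in C^1(\mathbb R^m)$, Algorithm 2.4 satisfies*

$$q^t\ge\delta(I^t)\ge c\,\Pi(x^t)\qquad\text{for all } t. \tag{3.10}$$

*Moreover, $\Pi(x^t)\to0$, and every cluster point of $\{x^t\}$ is a stationary point of (1.1).*

*Proof* If Procedure 2.3 is called, (3.10) follows from Lemma 3.5. Otherwise $\delta(I^t)\ge\eta U$ in case (a), and $\delta(I^t)\ge\eta_0U$ in case (b). Then (3.10) follows from Lemma 3.2.

Since $f$ is bounded below on $\Lambda^0$, (2.5) gives $\alpha^tq^t\to0$. Suppose that $\Pi(x^t)$ is bounded away from zero along a subsequence. By (3.10) and (2.2), so are $q^t$ and $\min\{1,\bar\alpha(I^t)\}=\delta(I^t)/q^t$. Along this subsequence $\alpha^t\to0$, while $\alpha_0^t$ stays away from zero.

Hence, for large $t$ in the subsequence, the stepsize $\alpha^t/\beta$ violates (2.5). By the mean value theorem, some $\xi^t$ between $x^t$ and $x^t+(\alpha^t/\beta)d^t$ satisfies

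$$(\nabla f(\xi^t)-g^t)^Td^t>(1-\sigma_1)q^t .$$

The left side tends to zero, because $d^t$ is bounded and $\nabla f$ is uniformly continuous on bounded sets. This is a contradiction. Thus $\Pi(x^t)\to0$, and the last assertion follows from the continuity of $\Pi$. □

We turn to the convergence of the whole sequence. Call $\varphi:[0,a)\to[0,\infty)$ *desingularizing* if it is continuous and concave, $\varphi(0)=0$, and it has a positive continuous derivative on $(0,a)$. The next lemma is the standard argument of [1, 2].

**Lemma 3.7** *Under Assumptions 2.1 and 3.1, let $\bar x$ be a cluster point and $\Delta_t=f(x^t)-f(\bar x)$. Suppose that, for some $r>0$ and some desingularizing $\varphi$,*

$$\varphi'\big(f(x)-f(\bar x)\big)\sqrt{\Pi(x)}\ge1 \tag{3.11}$$

*whenever $x\in\Lambda^0$, $\|x-\bar x\|<r$ and $0<f(x)-f(\bar x)<a$. Then $\sum_t\|x^{t+1}-x^t\|<\infty$, and $\|x^t-\bar x\|\le C\varphi(\Delta_t)$ for large $t$.*

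*Proof* The numbers $\Delta_t$ are positive and decrease to zero. By (2.5), (2.2) and (3.10),

$$\Delta_t-\Delta_{t+1}\ge\sigma_1\alpha^tq^t\ge c\,\|x^{t+1}-x^t\|\sqrt{\Pi(x^t)} .$$

If $\|x^t-\bar x\|<r$ and $\Delta_t<a$, then concavity and (3.11) give

$$\|x^{t+1}-x^t\|\le C_2\big(\varphi(\Delta_t)-\varphi(\Delta_{t+1})\big). \tag{3.12}$$

Choose $t_0$ with $\Delta_{t_0}<a$ and $\|x^{t_0}-\bar x\|+C_2\varphi(\Delta_{t_0})<r$. By induction, $\|x^t-\bar x\|<r$ and (3.12) hold for all $t\ge t_0$. Summing (3.12) proves both assertions. □

We use the nonsmooth Kurdyka–Łojasiewicz theorem of [3], in the form given in [2]. Let $G$ be proper, lower semicontinuous and definable in an o-minimal structure, and let its limiting subdifferential $\partial G(\bar z)$ be nonempty. Then there is a desingularizing $\varphi$ such that

$$\varphi'\big(G(z)-G(\bar z)\big)\operatorname{dist}(0,\partial G(z))\ge1$$

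for all $z$ near $\bar z$ with $0<G(z)-G(\bar z)<a$.

**Theorem 3.8** *Under Assumptions 2.1 and 3.1, suppose that the restriction of $f$ to a closed ball centered at some cluster point $\bar x$ is definable in an o-minimal structure. This holds, in particular, if $f$ is semialgebraic or real analytic. Then $\sum_t\|x^{t+1}-x^t\|<\infty$, and $x^t$ converges to the stationary point $\bar x$.*

*Proof* We write the slacks as squares, a substitution also used for entropic methods in [5]. Let $G(x,u)=f(x)$ if $x$ lies in the ball and $A_j^Tx+u_j^2=b_j$ for all $j$, and let $G=+\infty$ elsewhere. This function is proper, lower semicontinuous and definable.

Fix $x\in\Lambda^0$ in the ball, put $u_j=\sqrt{s_j}$, and take $\nu$ as in (3.1). The $C^1$ function

$$(x',u')\mapsto f(x')+\sum_j\nu_j\big(A_j^Tx'+(u_j')^2-b_j\big)$$

agrees with $G$ on the domain of $G$. So its gradient at $(x,u)$ belongs to $\partial G(x,u)$. Since $\nu$ is bounded, (3.1) gives

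$$\operatorname{dist}(0,\partial G(x,u))^2\le\|p\|^2+4\sum_js_j\nu_j^2\le C\,\Pi(x).$$

As $u$ depends continuously on $x$, the Kurdyka–Łojasiewicz theorem yields (3.11) after $\varphi$ is multiplied by a constant. Now apply Lemma 3.7 and Theorem 3.6. □

## 4 Linear Convergence When $f$ is Quadratic

We first derive rates for objectives with locally Lipschitz gradient, and then specialize to quadratic $f$. None of the exponents depends on $\gamma$.

**Lemma 4.1** *Under Assumptions 2.1 and 3.1, if $\nabla f$ is locally Lipschitz, then*

$$f(x^t)-f(x^{t+1})\ge c\,\Pi(x^t)\qquad\text{for all } t .$$

*Proof* By (2.2), the segments $[x^t,x^t+d^t]$ lie in a fixed ball. Let $L>0$ be a Lipschitz constant of $\nabla f$ on this ball. For $0<\alpha\le1$,

$$f(x^t+\alpha d^t)\le f(x^t)-\alpha q^t+\tfrac12L\mu\alpha^2q^t .$$

So (2.5) holds for $0<\alpha\le a_0:=\min\{1,2(1-\sigma_1)/(L\mu)\}$. By (2.4),

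$$\alpha^t\ge\min\{\alpha_0^t,\beta a_0\}\ge c\min\{1,\bar\alpha(I^t)\}.$$

The assertion follows from (2.5) and (3.10). □

Let $\mathcal N_\Lambda(z)$ be the normal cone of $\Lambda$ at $z$. Problem (1.1) has *Łojasiewicz exponent* $\theta\in[\frac12,1)$ at $\bar x$ if

$$\operatorname{dist}\big(-\nabla f(z),\mathcal N_\Lambda(z)\big)\ge c\,\big(f(z)-f(\bar x)\big)^\theta \tag{4.1}$$

for all $z\in\Lambda$ near $\bar x$ with $f(z)>f(\bar x)$. This is the usual Euclidean condition and involves no scaling. In the local statements below, constants may depend on $\bar x$.

**Theorem 4.2** *Suppose that Assumptions 2.1 and 3.1 hold and that $\nabla f$ is locally Lipschitz.*

(1) *For $t\ge1$, $\min_{i<t}\Pi(x^i)\le C/t$. If $f$ is convex, then also $f(x^t)-\min_\Lambda f\le C/t$.*

(2) *Suppose that (4.1) holds at a cluster point $\bar x$. Then $x^t\to\bar x$. If $\theta=\frac12$, then $f(x^t)\to f(\bar x)$ Q-linearly and $x^t\to\bar x$ R-linearly. If $\theta>\frac12$, then*

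$$f(x^t)-f(\bar x)=O\big(t^{-\frac1{2\theta-1}}\big),\qquad\|x^t-\bar x\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big).$$

*Proof* We use an elementary fact. If positive numbers satisfy $\Delta_{t+1}\le\Delta_t-c\Delta_t^{1+\kappa}$ with $\kappa>0$, then the convexity of $r\mapsto r^{-\kappa}$ gives $\Delta_{t+1}^{-\kappa}\ge\Delta_t^{-\kappa}+\kappa c$. Hence $\Delta_t=O(t^{-1/\kappa})$.

(1) The first bound follows by summing the inequality of Lemma 4.1. Let $f$ be convex, let $x^*$ minimize $f$ on $\Lambda$, and put $\Delta_t=f(x^t)-f(x^*)$. Let $R$ be the diameter of $\Lambda^0$. Taking $p=h(x^*-x^t)$ with $h=\min\{1,\Delta_t/R^2\}$ in the definition of $\Pi$, we obtain

$$\Pi(x^t)\ge h\Delta_t-\tfrac12h^2R^2\ge\tfrac12\min\{\Delta_t,\Delta_t^2/R^2\}\ge c\Delta_t^2 .$$

Now apply Lemma 4.1 and the fact above with $\kappa=1$.

(2) By Theorem 3.6, $p(\bar x)=0$. So if $x\in\Lambda^0$ is near $\bar x$, then $z=x+p(x)$ is near $\bar x$ too. Since $-g-p\in\mathcal N_\Lambda(z)$, (3.1) gives

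$$\operatorname{dist}\big(-\nabla f(z),\mathcal N_\Lambda(z)\big)\le\|\nabla f(z)-g\|+\|p\|\le C\sqrt{\Pi(x)}$$

and

$$f(x)-f(z)\le-g^Tp+C\|p\|^2\le C\,\Pi(x).$$

We apply (4.1) at $z$ if $f(z)>f(\bar x)$. Whether or not this is the case, we get

$$f(x)-f(\bar x)\le C\,\Pi(x)+C\,\Pi(x)^{\frac1{2\theta}}\le C\,\Pi(x)^{\frac1{2\theta}}. \tag{4.2}$$

Thus (3.11) holds with $\varphi(r)=Cr^{1-\theta}$. Put $\Delta_t=f(x^t)-f(\bar x)$. By Lemma 3.7, $x^t\to\bar x$ and $\|x^t-\bar x\|\le C\Delta_t^{1-\theta}$ for large $t$. By Lemma 4.1 and (4.2),

$$\Delta_{t+1}\le\Delta_t-c\Delta_t^{2\theta}$$

for large $t$. The stated rates follow. □

**Theorem 4.3** *Suppose that Assumptions 2.1 and 3.1 hold and that $f(x)=\frac12x^TQx+w^Tx$, where $Q$ is any symmetric matrix. Then $x^t$ converges to a stationary point $\bar x$ of (1.1). There are $\zeta\in(0,1)$ and $C>0$ such that, for all large $t$,*

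$$f(x^{t+1})-f(\bar x)\le\zeta\,\big(f(x^t)-f(\bar x)\big),\qquad\|x^t-\bar x\|\le C\zeta^{t/2}.$$

*Proof* By Theorem 4.2(2) and its proof, it suffices to verify (4.1) with $\theta=\frac12$ at a cluster point $\bar x$. This property of quadratic programs is known [13, 14], and we include a short proof.

Let $z\in\Lambda$ be near $\bar x$, with active set $J$. Every constraint in $J$ is also active at $\bar x$, so $h=z-\bar x\in\ker A_J^T$. Let $V$ be the orthogonal projector onto this subspace. Since $\mathcal N_\Lambda(z)\subseteq L_J$, the left side of (4.1) is at least $\|V\nabla f(z)\|$.

If $V\nabla f(\bar x)\ne0$, this quantity is bounded away from zero near $\bar x$, and (4.1) holds. Otherwise put $B=VQV$, with pseudoinverse $B^\dagger$. Then $V\nabla f(z)=Bh$, and

$$f(z)-f(\bar x)=\tfrac12h^TBh\le\tfrac12\|B^\dagger\|\,\|Bh\|^2 .$$

There are finitely many sets $J$, so (4.1) holds with $\theta=\frac12$. □

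## 5 Examples

All examples in this section are verified by direct calculation. The first concerns the unmodified method.

**Example 5.1** Let $R=15+\sqrt{2240/3}$, and consider

$$\min\ x_1(1+x_3)+x_2(1-x_3),\qquad\text{s.t. } 0\le x_1,x_2\le100,\quad -R\le x_3\le R .$$

Apply [10, Algorithm 2.3], that is, direction (1.2) with backtracking from $\sigma_2$ times the largest feasible stepsize. Take $\gamma=1$, $M=3$, $\sigma_2=0.9$ and $\sigma_1\le\frac15$.

At $x=(7v,2v,15)$ with $0<v\le1$, the three smallest slacks are $2v$, $7v$ and $R-15$. Hence

$$g=(16,\,-14,\,5v),\qquad d=\Big(-784v^2,\ 56v^2,\ -\tfrac{11200}{3}v\Big).$$

The ratio test compares

$$\frac1{112v},\qquad\frac{100-2v}{56v^2},\qquad\frac{3(R+15)}{11200v},$$

and the first number is the smallest. The trial stepsize is therefore $\alpha=9/(1120v)$, and

$$x+\alpha d=(0.7v,\ 2.45v,\ -15)=(2v',\,7v',\,-15),\qquad v'=0.35v .$$

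The objective falls from $84v$ to $29.4v$, while $-\alpha g^Td=257.1v$. Since $54.6>257.1/5$, the trial step is accepted.

The problem is invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. Starting from $(7,2,15)$, the iterates thus have exactly two cluster points, $(0,0,15)$ and $(0,0,-15)$. The gradients there are $(16,-14,0)$ and $(-14,16,0)$, so neither point is stationary.

The feasible set is a box, and every working set has rank three. At both cluster points the active constraints have nonzero multipliers, which is the strict complementarity condition of [10]. Consequently, Lemma 3.8 and Theorem 3.9 of [10] do not hold as stated for $\gamma=1$. The proof of that lemma replaces $g^t$ by its limit in a product with $\alpha^t$, and here $\alpha^t\to\infty$.

By Theorem 4.3, Algorithm 2.4 converges linearly to a stationary point of this problem, even with $\eta=0$.

**Example 5.2** Regularization alone does not give a linear rate with bounded stepsizes. Let $f(x)=x^2/2$ on $[0,1]$, and use (1.3) with working sets that always contain the constraint $x\ge0$. Suppose that the stepsizes are bounded and at most $\sigma_2\bar\alpha$. Then

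$$0<x^t-x^{t+1}\le C(x^t)^{1+2\gamma},\qquad x^{t+1}\ge(1-\sigma_2)x^t .$$

By the mean value theorem, $(x^{t+1})^{-2\gamma}-(x^t)^{-2\gamma}\le C$. Hence $f(x^t)\ge ct^{-1/\gamma}$ for $t\ge1$. In contrast, Theorem 4.3 applies even if all trial stepsizes are chosen below one.

**Example 5.3** Neither the size $m-1$ in Procedure 2.3 nor the range $\gamma\ge\frac12$ can be improved. Let $m\ge2$, let $D$ be the identity, and minimize $\sum_ix_i$ on $[0,1]^m$. The only stationary point is $0$. Every $H_I$ is diagonal, and $-1\le d_i(I)<0$ for all $i$. We allow arbitrary positive stepsizes that preserve strict feasibility.

Suppose that every working set has at most $m-2$ elements. At each iteration, some coordinate $i<m$ occurs in no selected constraint, so $d_i=-1$. Therefore $x_m$ decreases by no more than $\sum_{i<m}x_i$ does, and

$$x_m^t\ge x_m^0-\sum_{i<m}x_i^0 .$$

Suppose instead that $0<\gamma<\frac12$ and $x_1^0\le\frac12$, with arbitrary working sets. The first diagonal entry of $H_I$ is at most $3x_1^{-2\gamma}$, so

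$$x_m^t-x_m^{t+1}\le3(x_1^t)^{-2\gamma}(x_1^t-x_1^{t+1})\le3\int_{x_1^{t+1}}^{x_1^t}u^{-2\gamma}\,du .$$

Summation gives

$$x_m^t\ge x_m^0-\frac{3(x_1^0)^{1-2\gamma}}{1-2\gamma}.$$

In either case, if $x_m^0=\frac12$ and the other initial coordinates are small enough, no cluster point is stationary.

## 6 Conclusion

With a regularized linear system and a new working-set rule, the partial first-order affine-scaling direction attains a fixed fraction of the decrease predicted by gradient projection. For $\gamma\ge\frac12$ and a strictly feasible starting point with bounded level set, this gives stationary cluster points for all $C^1$ objectives and linear convergence for all quadratic objectives. Neither nondegeneracy nor strict complementarity is needed.

Under the nondegeneracy assumption of [10], one may take $M\ge m$ and $\eta=0$, and an iteration then has the same order of cost as in [10]. On degenerate problems our bound on the number of exchanges is exponential, and the constant in (3.10) may be very small. We have not tested the method numerically.
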